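# When a trained Boltzmann machine generates a concept

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Boltzmann machine with $N$ binary neurons, trained by maximum likelihood with vanishing weight decay on $M$ unlabelled examples of quality $r$ for each of $K=\alpha N$ hidden archetypes. We determine what it generates when the examples are very noisy. For $KM>2N$, an output is correlated either with exactly one archetype or with none, and we find the probability of each case in closed form. The first case occurs at some load exactly when $M$ exceeds $3r^{-4}$. It becomes certain beyond an explicit critical dataset size, which exists only for $\alpha\lesssim0.058\,r^4$. For $1.21N<KM<2N$, typical outputs carry no archetype, but a fraction of order $r^2$ of them have an overlap of order one with an archetype, far larger than that of any example. The proofs are rigorous and assume nothing about the learned couplings.

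There are two classical ways to obtain the couplings of a neural network from data. Hebb's rule writes them down directly [2]. Boltzmann learning adjusts them until the network reproduces the correlations of the data [3]. Agliari, Alemanno, Barra and De Marzo [1] asked how many blurred examples a network needs before it forms the concept behind them. Extending work of Fontanari [4], they derived a replica-symmetric phase diagram for the Hebbian network, with a critical dataset size of order $r^{-4}$. They proposed it as a guide to Boltzmann learning, on the basis of simulations of a supervised machine and of the equivalence between the two architectures [5].

The theory of prescribed couplings has advanced since then. There are spectral criteria for generalization [6], and the free energy of the Hopfield model has been determined [7]. Less is known about trained couplings. Likelihood maximization has been analysed rigorously for restricted machines with finitely many hidden neurons [8], and it has been solved for Gaussian and spherical neurons [9, 10]. For binary neurons with all couplings free, the standard descriptions are mean-field approximations and expansions [9, 11, 12]. The difficulty is that the $N(N-1)/2$ couplings are an implicit function of the dataset, so there is no explicit Hamiltonian to average.

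Here we answer the question of [1] for the trained, unsupervised machine, at extensive load and in the limit of very noisy examples. To our knowledge, this is the first rigorous phase diagram for concept generation by such a machine. We never compute the couplings. We bound the entropy of the machine from both sides, sharply enough that only one behaviour of its outputs is compatible with both bounds.

Sec. A defines the model, Sec. B states the theorems, and Sec. C explains their origin. All proofs are in the Supplementary Information.

## Results

### A. The dataset and the machine

The dataset is that of [1]. There are $K=\lfloor\alpha N\rfloor$ independent uniform archetypes $\boldsymbol\xi^\mu\in\{\pm1\}^N$. Each has $M$ examples $\eta_i^{\mu,l}=\xi_i^\mu\chi_i^{\mu,l}$, where the $\chi_i^{\mu,l}$ are independent signs of mean $r$. The machine sees only the Hebbian matrix
$$C=\frac1{KM}\sum_{\mu,l}\boldsymbol\eta^{\mu,l}(\boldsymbol\eta^{\mu,l})^T .$$
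It draws its outputs from $\mathcal P(\boldsymbol\sigma)\propto\exp\sum_{i<j}J_{ij}\sigma_i\sigma_j$, and it is trained to convergence by the rule
$$\dot J_{ij}=C_{ij}-\langle\sigma_i\sigma_j\rangle-\lambda J_{ij}.\tag{1}$$
This is gradient ascent on the log-likelihood with weight decay $\lambda>0$, and it has a unique fixed point. From now on $\mathcal P$ denotes the trained law. By the Hubbard–Stratonovich transformation, it is also the visible law of a restricted machine with $N$ Gaussian hidden neurons.

For an output $\boldsymbol\sigma$, let $m_1\ge m_2$ be the two largest archetype overlaps $|\boldsymbol\xi^\mu\cdot\boldsymbol\sigma|/N$. Let $n_1$ be the largest example overlap $|\boldsymbol\eta^{\mu,l}\cdot\boldsymbol\sigma|/N$. A training example has $n_1=1$. A fresh example has $m_1\approx r$, $m_2\approx0$ and $n_1\approx rm_1$.

We send first $N\to\infty$, then $\lambda\downarrow0$, and finally
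$$r\to0,\qquad \alpha M\to\gamma,\qquad \alpha/r^4\to x\in[0,\infty).\tag{2}$$
Thus $\gamma$ is the number of examples per neuron, $x$ is the rescaled load, and $Mr^4\to\gamma/x$. A quantity *converges* if, for every $\varepsilon>0$, the probability over the dataset that it is farther than $\varepsilon$ from its limit vanishes when the three upper limits are taken in this order. Laws are compared in the Prokhorov distance.

### B. Analytical results

#### 1. More than two examples per neuron

For $2<\gamma\le\infty$ set $\kappa=\gamma/(1+\gamma)\in(2/3,1]$. Let $u>1$ be the unique solution of
$$\frac{3\kappa}2=\frac{(u-1)\,\psi}{u^2(u-1-2\log u)},\qquad \psi:=u^2-1-2u\log u.\tag{3}$$
Define two critical loads $x_1<x_2$ by
$$x_1(\gamma)=\frac{2\psi}{3(1+\psi)^2},\qquad x_2(\gamma)=\frac{2\psi}{3u^2}.\tag{4}$$
Define a probability $p$ and an amplitude $a_*$ as follows.

| Phase | Load | $p$ | $a_*$ |
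|---|---|---|---|
| concept | $x\le x_1$ | $1$ | $\frac12\big(1+\sqrt{1-6x}\big)$ |
| coexistence | $x_1<x<x_2$ | $\dfrac{x^{-1/2}-x_2^{-1/2}}{x_1^{-1/2}-x_2^{-1/2}}$ | $\frac12\sqrt{x/x_1}\,\big(1+\sqrt{1-6x_1}\big)$ |
| blank | $x\ge x_2$ | $0$ | not needed |

**Theorem 1.** *Let $2<\gamma\le\infty$. Under $\mathcal P$, the law of*
$$\Big(\frac{m_1^2}{r^2},\ \frac{m_2}r,\ \frac{n_1-rm_1}{r^2}\Big)$$
*converges to $p\,\delta_{(a_*,0,0)}+(1-p)\,\delta_{(0,0,0)}$.*

With probability $p$, then, the output carries one concept. It has overlap $r\sqrt{a_*}$ with a single archetype, and it is no closer to any training example than this overlap explains. Otherwise the output is *blank*: all its archetype overlaps are $o(r)$.

#### 2. Fewer than two examples per neuron

Let
$$I(q)=\tfrac{1+\sqrt q}2\log(1+\sqrt q)+\tfrac{1-\sqrt q}2\log(1-\sqrt q).$$
For $\gamma>1$ and $q\in[0,1]$, let $s>0$ solve $s(1-\gamma+\gamma s)=1-q$, and set
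$$f_\gamma(q)=-I(q)+\gamma(1-s)+\tfrac{\gamma-1}2\log s.\tag{5}$$
For $1<\gamma<2$, the ratio $f_\gamma(q)/q$ has a unique maximizer $q_*\in(0,1)$. Put $\gamma_0=(1+\sqrt2)/2\approx1.207$.

**Theorem 2.** *Let $\gamma_0<\gamma<2$. For every sufficiently small $\varepsilon>0$,*
$$\mathcal P(m_1>\varepsilon r)\to0,\qquad \frac1{r^2}\,\mathcal P\big(|m_1^2-q_*|<\varepsilon,\ m_2<\varepsilon\big)\to\frac1{q_*}.$$

Typical outputs are now blank, and we set $p=0$ in this range. The rare exceptions are much cleaner than the data. At $\gamma=3/2$, evaluating (5) gives $\sqrt{q_*}\approx0.988$. These outputs agree with an unseen archetype on over 99% of the neurons, while each example agrees with it on barely half.

#### 3. The critical dataset size

As $\gamma$ grows from $2$ to $\infty$, $x_1$ increases from $0$ to $x_1(\infty)\approx0.058$, and $x_2$ decreases from $2/3$ to $x_2(\infty)\approx0.223$ (Lemma 7). Since $Mr^4\to\gamma/x$, the theorems give the following.

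**Corollary 1.** *In the range $\gamma>\gamma_0$, $\gamma\ne2$:*

1. *$p>0$ requires $\lim Mr^4>3$. For every $c>3$ there is a load at which $M\sim c\,r^{-4}$ gives $p>0$.*
2. *If $0<x<x_1(\infty)$, then $p=1$ exactly when $\gamma\ge\gamma_c$, where $x_1(\gamma_c)=x$. The critical dataset size is thus $M_c\sim\gamma_c/\alpha$. If $x=0$, then $p$ jumps from $0$ to $1$ at $KM=2N$.*
3. *If $x>x_1(\infty)$, then $p<1$ however large the dataset is.*

More data can even remove the concepts. For $x_2(\infty)<x<2/3$, one has $p>0$ just above $\gamma=2$ and $p=0$ for large $\gamma$.

### C. Origin of the phases

The trained machine maximizes entropy subject to reproducing $C$. In particular, the mean squared projection of its outputs on the span of the archetypes must be about $r^2N$. Suppose an output places $ar^2N$ on one archetype and spreads $br^2N$ over the others. Its contribution to the entropy, in units of $r^4N$, turns out to be
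$$\Phi(a,b)=\frac{a^2}6+\frac x2\log b-\frac\kappa4(a+b-1)^2.\tag{6}$$
The first term is the gain from aligning binary neurons with a binary vector rather than with a Gaussian superposition. The second counts the superpositions. The third is the cost of adjusting the remaining directions, which the sampling noise in $C$ reduces by the factor $\kappa$.

The machine maximizes $\mathbb E\Phi$ over laws of $(a,b)$ with $\mathbb E(a+b)=1$. Coexistence is the Maxwell construction for this problem. The function $\Phi$ ceases to be concave in $a$ at $\kappa=2/3$, that is, at $\gamma=2$. Below this value the optimum moves to rare outputs with very large $a$.

## Conclusions

For very noisy data, a trained Boltzmann machine has a sharp critical dataset size. The exponent $4$ of [1] reappears, but the phase diagram is not the Hebbian one. The control parameter $\alpha/(Mr^4)$ of [1] vanishes throughout (2), so the Hebbian criterion is met even where the trained machine produces only blank outputs. The emergence is also of a different kind. Across the coexistence region the frequency of concepts rises continuously from zero, while each concept that appears already has an overlap of order $r$.

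Our results concern equilibrium samples of an unsupervised machine, and they do not bear on the supervised simulations of [1]. We have not treated $\gamma\le\gamma_0$, the single value $\gamma=2$, fixed $r$, or $\lambda=0$ at finite $N$. For $\gamma<1$ the matrix $C$ is singular, and any law that reproduces it is confined to the span of the examples. For $1<\gamma\le\gamma_0$, it is our lower bound on the entropy that is missing.

# Supplementary Information

## Appendix A. General setting and main definitions

**Definition 1.** Write $\tau=\frac1N\mathrm{tr}$. For matrices, $\|A\|_2^2=\tau(AA^T)$ and $\|A\|$ is the operator norm. For vectors, $\|\mathbf w\|_2^2=|\mathbf w|^2/N$. For a law $\nu$ on $\{\pm1\}^N$, let $S(\nu)$ be its Shannon entropy divided by $N$, and let $C_\nu$ be its matrix of second moments. Set
$$L(y)=y-1-\log y,\qquad \Xi(q)=-I(q)-\tfrac12\log(1-q)=\tfrac{q^2}6+O(q^3).$$

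**Lemma 1.** *We have $\|C_{\mathcal P}-C\|_2\le\sqrt{3\lambda}$. For every $\nu$, we have $S(\mathcal P)\ge S(\nu)-\lambda^{-1/2}\|C_\nu-C\|_2$.*

*Proof.* View $J$ as a symmetric matrix with zero diagonal. It minimizes the negative mean log-likelihood, which is nonnegative, plus $\frac\lambda2\sum_{i<j}J_{ij}^2$. Comparison with $J=0$ gives $\|J\|_2^2\le3/\lambda$. The first claim follows because $C-C_{\mathcal P}=\lambda J$. The Gibbs variational principle gives
$$S(\mathcal P)-S(\nu)\ge\tfrac12\tau\big(J(C_\nu-C_{\mathcal P})\big)\ge\tfrac12\tau\big(J(C_\nu-C)\big).\qquad\square$$

We call an archetype together with its examples a *class*. Let $\bar{\boldsymbol\eta}^\mu$ be the mean of the examples of class $\mu$. Let $\tilde{\boldsymbol\eta}^\mu$ be the same vector with the entries of modulus above $r+r^{3/2}$ set to zero. Define
$$B=\frac1K\sum_\mu\bar{\boldsymbol\eta}^\mu(\bar{\boldsymbol\eta}^\mu)^T,\qquad \tilde B=\frac1K\sum_\mu\tilde{\boldsymbol\eta}^\mu(\tilde{\boldsymbol\eta}^\mu)^T,\qquad W=C-B,$$
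$$\varrho=\mathbb E(\bar\eta_i^\mu)^2=r^2+\frac{1-r^2}M,\qquad g=\alpha(M-1).$$
Under (2) we have $\varrho\sim r^2$ and $g\to\gamma$.

**Definition 2.** Let $\Sigma$ be a sequence of symmetric matrices of bounded norm whose spectral laws converge. There are two types of *letter*: traceless diagonal matrices, and matrices $f(\Sigma)$ with $f$ continuous and centred under the limit law. A *word* is a product of letters of alternating types. We call $\Sigma$ *uniformly free* if $\tau$ of every nonempty word tends to zero, uniformly over diagonal letters of bounded norm.

Take two words $w=w_1\cdots w_k$ and $w'=w'_1\cdots w'_{k'}$. Centring the middle product and using induction gives, uniformly,
$$\tau(w'^Tw)=o(1)+\begin{cases}\prod_i\tau(w_i'w_i)&\text{if the two sequences of types coincide,}\\0&\text{otherwise.}\end{cases}\tag{7}$$

**Lemma 2.** *Almost surely, $(W,B,\tilde B)$ have bounded norms and a limiting joint distribution. It is the same as if the vectors $Z_i^\mu=(\eta_i^{\mu,1},\dots,\eta_i^{\mu,M},\tilde\eta_i^\mu)$ were Gaussian with the same covariance. Every symmetric matrix built from the three by sums, products and continuous functions is uniformly free.*

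The net argument below is used for Gaussian matrices by Jekel, Sandhu and Shi [14].

*Proof.* The $Z_i^\mu$ are i.i.d., bounded and centred. The $M+1$ matrices formed by their components therefore have norm $O(\sqrt N)$ on an event $\Omega$ of probability at least $1-e^{-cN}$.

Fix a monomial in $W,B,\tilde B$ and bounded deterministic diagonal matrices. In the usual expansion of its normalized trace over closed walks, only doubly covered trees contribute to the limiting mean, and the variance tends to zero. Hence only the covariance of $Z_i^\mu$ matters. In the Gaussian case the triple is orthogonally invariant, and so it is asymptotically free from bounded deterministic matrices [18]. This gives convergence in probability for each fixed choice of diagonal letters.

On $\Omega$, changing $\varepsilon N^2$ of the vectors $Z_i^\mu$ changes the normalized trace by $O(\sqrt\varepsilon)$. By concentration of product measures in Hamming distance, a deviation of fixed size on $\Omega$ has probability at most $e^{-cN^2}$. The diagonal letters admit an operator-norm net of size $e^{O(N)}$. A union bound, Borel–Cantelli and polynomial approximation finish the proof. $\square$

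Where no $N$ appears, traces, spectra and norms of such matrices refer to the limiting distribution. Clipping the eigenvalues to the convex hull of the limiting spectrum changes a matrix by $o(1)$ in $\|\cdot\|_2$, and we do so when needed.

Let $\mathrm{MP}_g$ be the Marchenko–Pastur law with mean $1$, second moment $1+1/g$ and edges $(1\pm g^{-1/2})^2$. Set $\mathrm{MP}_\infty=\delta_1$. By Lemma 2, $W/(1-\varrho)$ has law $\mathrm{MP}_g$ and $B/\varrho$ has law $\mathrm{MP}_\alpha$. Hoeffding's inequality gives $\mathbb P(\tilde\eta_i^\mu\ne\bar\eta_i^\mu)\le2e^{-Mr^3/2}$. Under (2) it follows that
$$\|B-\tilde B\|=O(r^k)\ \text{ for every }k,\qquad |\tilde\eta_i^\mu|/\sqrt\varrho\to1\ \text{ boundedly in probability}.\tag{8}$$

## Appendix B. Lower bound on the entropy

We construct laws with prescribed correlations as end points of martingales in the cube. This is a form of stochastic localization [13]. Martingales driven by resolvents are used in [14, 15] to optimize and sample a given Hamiltonian, whereas here the correlations are given. The first lemma is a variant of the Föllmer representation of entropy [16].

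**Lemma 3.** *Let $d\mathbf X_t=A_t\,d\boldsymbol\beta_t$ take values in $(-1,1)^N$, with $\boldsymbol\beta$ a Brownian motion and $A$ bounded and adapted. Given $\mathbf X_T$, draw independent signs with means $X_{T,i}$, and let $\nu$ be their unconditional law. For every bounded deterministic $k_t$,*
$$S(\nu)\ge\log2-\frac1N\sum_i\mathbb EI(X_{T,i}^2)+\int_0^T\mathbb E\Big[k_t\,\tau A_t-\frac{k_t^2}2\big(1-\|\mathbf X_t\|_2^2\big)\Big]dt.$$

*Proof.* Let $F(\mathbf y)=\log\sum_{\boldsymbol\sigma}\nu(\boldsymbol\sigma)e^{\mathbf y\cdot\boldsymbol\sigma}$, whose Laplacian is $N-|\nabla F|^2$. Let $d\mathbf y=k^2\mathbf X\,dt+k\,d\boldsymbol\beta$ with $\mathbf y_0=0$. Itô's formula and completion of the square give
$$\mathbb EF(\mathbf y_T)\le\int_0^T\frac{k^2}2\big(N+\mathbb E|\mathbf X|^2\big)dt.$$
Test the Gibbs variational principle on the product law with means $\mathbf X_T$. This gives
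$$\mathbb EF(\mathbf y_T)\ge-NS(\nu)+\mathbb E\,\mathbf y_T\cdot\mathbf X_T+\sum_i\big(\log2-\mathbb EI(X_{T,i}^2)\big).$$
Finally, $\mathbb E\,\mathbf y_T\cdot\mathbf X_T=\int_0^T\mathbb E[k^2|\mathbf X|^2+k\,\mathrm{tr}A]\,dt$. $\square$

**Definition 3.** A positive $\Sigma$ is *stable* if for every $\omega\ge0$ the matrix $G=(\Sigma^{-1}+\omega)^{-1}$ and its trace $v=\tau G$ satisfy
$$(1-v)\,\tau\big[(G/v-1)^2\big]<v.\tag{9}$$

**Proposition 1.** *Let $X_0\in(-1,1)$ have law $\pi$. Let $\mathbf X_0\in(-1,1)^N$ be random vectors such that the joint empirical law of the coordinates of two independent copies tends to $\pi\otimes\pi$ in probability. Let $\Sigma$ be uniformly free and stable, with spectrum bounded away from zero and $\tau\Sigma=1-\mathbb EX_0^2$. For every $\varepsilon>0$ and all large $N$ there is a law $\nu$ with*
$$\|C_\nu-\mathbb E\mathbf X_0\mathbf X_0^T-\Sigma\|_2\le\varepsilon,\qquad S(\nu)\ge\log2-\mathbb EI(X_0^2)+\tfrac12\tau\log\frac\Sigma{\tau\Sigma}-\varepsilon.$$

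The log-determinant term is the one predicted by mean-field theory [11, 12].

*Proof.* **Construction.** Let $dX_t=(1-X_t^2)\,d\beta_t$ and $v_t=\mathbb E(1-X_t^2)$. Then $-\dot v_t=\mathbb E(1-X_t^2)^2$ lies in $[v_t^2,v_t]$, so $v_t$ is positive and tends to zero. Define $G_t=(\Sigma^{-1}+\omega_t)^{-1}$ by $\tau G_t=v_t$. Then
$$G_0=\Sigma,\qquad \dot G=-\dot\omega\,G^2,\qquad \dot\omega\,\tau G^2=-\dot v.\tag{10}$$
At a point $\mathbf X$ of the cube put $V=\mathrm{diag}(1-X_i^2)$, and introduce the letters
$$D=(V-\tau V)/v_t,\qquad \Gamma=G_t/v_t-1.$$
Fix $n$. Let $Q=1+\Gamma+\Gamma D+\Gamma D\Gamma+\cdots$, stopped at length $n$. Such sums arise in Haagerup's expansion of the resolvent of a free sum [17]. Let $\mathcal Z\ge1$ be the same sum with $\Gamma$ replaced by $\tau\Gamma^2$ and $D$ by $\tau D^2$. Starting from $\mathbf X_0$, solve
$$d\mathbf X=A\,d\boldsymbol\beta,\qquad A=VQ/\sqrt{\mathcal Z},\qquad 0\le t\le T.$$
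The coefficients are Lipschitz on the cube, and $\|A\|$ is bounded uniformly in $N$. The factor $V$ keeps the solution in the open cube.

**Step 1: empirical laws.** Let $D'$ be diagonal and bounded. The words of $(D'-\tau D')Q$ begin with a diagonal letter, and those of $Q$ do not. By (7), uniformly,
$$\tau(D'QQ^T)=\mathcal Z\,\tau D'+o(1).\tag{11}$$
Fix $t$ and a polynomial $f$. The function $F(t',y)=\mathbb E[f(X_t)\mid X_{t'}=y]$ is smooth on $[0,t]\times[-1,1]$ and solves the backward equation. Take bounded weights $c_i$ independent of $\boldsymbol\beta$. By (11), the drift of $\frac1N\sum_ic_iF(t',X_{t',i})$ is $o(1)$. Its quadratic variation is $O(1/N)$. Hence, in probability,
$$\frac1N\sum_ic_if(X_{t,i})=\frac1N\sum_ic_iF(0,X_{0,i})+o(1).$$
Apply this in turn to two independent copies of the process. Their joint empirical law at time $t$ tends to $\mathrm{Law}(X_t)^{\otimes2}$. In particular $\tau V\to v_t$, and $\mathcal Z$ has a deterministic limit. Moreover
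$$\tau D^2\to-\dot v/v^2-1\le(1-v)/v.$$
Stability therefore gives $\tau D^2\,\tau\Gamma^2<1$ in the limit.

**Step 2: correlations.** We have $A=vY/\sqrt{\mathcal Z}+o(1)$ with $Y=(1+D)Q$. Regroup the words as
$$Y=(1+\Gamma)Q'+Q''.$$
Here $Q'=1+D+D\Gamma+\cdots$ is stopped at length $n-1$. The remainder $Q''$ consists of the two words of lengths $n$ and $n+1$ that begin with $D$. By (7), the matrix
$$H=YY^T-\|Q'\|_2^2(1+\Gamma)^2-\|Q''\|_2^2$$
satisfies $\tau(f(\Gamma)H)=o(1)$ for every polynomial $f$.

Expand $H$, with bounded coefficients, into words whose letters are centred polynomials in $D$ or in $\Gamma$. The part without diagonal letters is a polynomial in $\Gamma$. By (7) and the orthogonality just shown, its $\|\cdot\|_2$ norm is $o(1)$.

Let $H'$ come from an independent copy of the process. By (7), each remaining term of $\tau(HH')$ is $o(1)$ or contains the trace of a product of two centred diagonal letters, one from each copy. Step 1 shows that this trace tends to zero. Thus $\|\mathbb EH\|_2^2=\mathbb E\tau(HH')\to0$.

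It follows that $\mathbb EAA^T=c_tG_t^2+c_t'+o(1)$ in $\|\cdot\|_2$, for scalars $c_t,c_t'\ge0$. Taking traces and using (11) gives $c_t\tau G_t^2+c'_t=-\dot v_t$. Also $c_t'\le\lim_N\|Q''\|_2^2$, which tends to zero as $n\to\infty$ because $\tau D^2\,\tau\Gamma^2<1$. By (10), $\mathbb EAA^T$ tends to $-\dot G_t$ as $N\to\infty$ and then $n\to\infty$. For the law $\nu$ of Lemma 3, dominated convergence gives
$$C_\nu=\mathbb E\mathbf X_0\mathbf X_0^T+\Sigma-G_T+\mathbb EV_T+o(1).$$
Both $\|G_T\|_2$ and $\|\mathbb EV_T\|_2$ are small when $T$ is large.

**Step 3: entropy.** By (7), $\tau A\to v/\sqrt{\mathcal Z}$. Take $k_t$ to be the limit of $\mathcal Z^{-1/2}$. The integrand of Lemma 3 then tends to $v/(2\mathcal Z)$. Summing the geometric series and using (10),
$$\frac1{\mathcal Z}\ge\frac{1-\tau D^2\,\tau\Gamma^2}{1+\tau\Gamma^2}=1+\frac{\dot v}{v^2}+\dot\omega .$$
Therefore
$$\frac v{2\mathcal Z}\ge\frac d{dt}\Big[\mathbb EI(X_t^2)-\frac12\tau\log\frac{G_t}{v_t}\Big].$$
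Integrate, and note that $\tau\log(G_T/v_T)\le0$ by Jensen's inequality. $\square$

**Lemma 4.** *Let $\gamma_0<\gamma\le\infty$. Suppose the spectra of $\Sigma_r$ are bounded below by $c>0$ and their laws tend weakly to $\mathrm{MP}_\gamma$. Suppose also that $\tau\Sigma_r\to1$ and that $\tau\Sigma_r^2$ is bounded. Then $\Sigma_r$ is stable for small $r$.*

*Proof.* For $\mathrm{MP}_\infty$, (9) is trivial. For finite $\gamma$, the Marchenko–Pastur equation reads
$$v=s(1-\gamma+\gamma s),\qquad \omega=1/v-1/s,\qquad 1-1/\gamma<s\le1.\tag{12}$$
Since $dv/d\omega=-\tau G^2$, we obtain
$$\frac1{v^2}-\frac1{\tau G^2}=\frac1{s^2(1-\gamma+2\gamma s)}.$$
Condition (9) says that $v$ times this quantity is less than one, that is, $2\gamma s^2+(1-2\gamma)s+\gamma-1>0$. The discriminant $1+4\gamma-4\gamma^2$ is negative for $\gamma>\gamma_0$. So $\mathrm{MP}_\gamma$ is stable.

Suppose (9) fails for $\Sigma_r$ at $\omega_r\to\omega\in[0,\infty]$. Weak convergence excludes $0<\omega<\infty$. If $\omega=0$, then $v\to1$ while $\tau G^2$ stays bounded, so (9) holds. If $\omega=\infty$, then $\|G/v-1\|\le1/(c\omega_r)$ and $v\ge1/(\omega_r+1/c)$, so (9) holds again. $\square$

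For $\Sigma$ of law $\mathrm{MP}_\gamma$ we shall also need the identity
$$\tau L(\Sigma^{-1}G)=L(v/s)+\gamma L(s).\tag{13}$$
Both sides vanish at $v=1$, and both have derivative $-\omega$ with respect to $v$.

## Appendix C. Upper bound on the entropy

**Definition 4.** A set $\mathcal A$ of classes is *typical* if the empirical law, over sites, of the entries of its archetypes and examples is within a factor $1\pm N^{-1/3}$ of their true law.

Given $\mathcal A$ and $\boldsymbol\sigma$, let $\mathbf w$ be the projection of $\boldsymbol\sigma$ on the span of these archetypes and examples, and put $q=\|\mathbf w\|_2^2$. Let $q_1$ be the squared $\|\cdot\|_2$ norm of its projection on the span of the $\bar{\boldsymbol\eta}^\mu$, $\mu\in\mathcal A$. Put $q_2=q-q_1$. With $\mathbf e=\mathbf w/\sqrt q$, define $\Delta$ by
$$I(q)+\Delta=\sup_{t\ge0}\Big[t\sqrt q-\frac1N\sum_i\log\cosh(te_i)\Big],$$
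and set $\Delta=0$ if $q=0$. Finally, let
$$\Psi_\gamma(q,s,\zeta)=\frac12-I(q)-\frac12\log s-\frac{1-q}{2s}-\frac\gamma2L(\zeta).$$

Since $y\mapsto\log\cosh\sqrt y$ is concave, $\Delta\ge0$. For $q<1$ we can also write
$$\Psi_\gamma=\Xi(q)-\frac12L\Big(\frac{1-q}s\Big)-\frac\gamma2L(\zeta).\tag{14}$$
For fixed $k$, Hoeffding's inequality shows that with high probability all sets of at most $k$ classes are typical.

**Proposition 2.** *Fix $\alpha,M,r$ with $g>1$, and fix $\varepsilon>0$. There is $\epsilon_0\in(0,\varepsilon)$ such that, for all small $\lambda$, the following holds with probability tending to one.*

*One can couple $\boldsymbol\sigma\sim\mathcal P$ with a typical set $\mathcal A$ and with numbers $s_1,\zeta>0$ and $t_1,t_2\ge0$. The set $\mathcal A$ contains the classes that realize $m_1,m_2,n_1$. Averages under the coupling satisfy $|\langle s_1+t_1\rangle-\varrho|\le\varepsilon$ and*
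$$S(\mathcal P)\le S_0+\Big\langle\mathcal G+\frac\alpha2\log\frac{s_1}\varrho\Big\rangle+\varepsilon,\qquad S_0:=\log2+\tfrac12\tau\log C.\tag{15}$$
*Here $s=s_1+(1-\varrho)\zeta+\epsilon_0$ and*
$$\mathcal G=\Psi_g(q,s,\zeta)-\Delta-\frac1{2s}\sum_{j=1,2}\big(\sqrt{q_j}-\sqrt{t_j}\big)^2-\frac{t_2}2.\tag{16}$$

*Proof.* We choose $\epsilon_0$ small, then a cutoff $\delta$, then $\lambda$.

**Step 1: hidden neurons.** Let $\varphi_s$ be the centred normal density of variance $s$. Attach one hidden variable to each example, with prior $\mathbf z\sim\mathcal N(0,\mathrm{Id}/KM)$. Consider the measure
$$\mathcal M(\boldsymbol\sigma,d\mathbf z)=\prod_i\varphi_{\epsilon_0}\Big(\sigma_i-\sum_{\mu,l}z_{\mu,l}\,\eta_i^{\mu,l}\Big)\,\mathbb P(d\mathbf z).$$
Its $\boldsymbol\sigma$-marginal is the Gaussian density with covariance $C+\epsilon_0$. Draw $\boldsymbol\sigma\sim\mathcal P$, and then draw $\mathbf z$ from its conditional law under $\mathcal M$.

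Put $R=(C+\epsilon_0)^{-1}$, and let $\eta$ be the $KM\times N$ data matrix. The conditional law is Gaussian, with mean $\eta R\boldsymbol\sigma/KM$ and covariance $\mathrm{Id}/KM-\eta R\eta^T/(KM)^2$. Hence $|\mathbf z|\le2+\epsilon_0^{-1/2}$ except with exponentially small probability. We condition on this bound, which changes the averages below by $o(1)$.

Let $\mathcal A$ consist of the classes that realize $m_1,m_2,n_1$ and those with $|\mathbf z^\mu|>\delta$. Its size is at most some $k$ independent of $N$.

Split each $\mathbf z^\mu\in\mathbb R^M$ into its constant part $\mathbf z^\mu_\parallel$ and the rest $\mathbf z^\mu_\perp$. For fixed $\mathbf z$, their contributions to $\sum_lz_{\mu,l}\eta_i^{\mu,l}$ are uncorrelated, with variances $M\varrho|\mathbf z^\mu_\parallel|^2$ and $(1-r^2)|\mathbf z_\perp^\mu|^2$. Let $t_1$ and $t_2$ be the sums of these two variances over $\mu\in\mathcal A$. Let $s_1$ and $(1-\varrho)\zeta$ be their sums over $\mu\notin\mathcal A$.

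The conditional mean and covariance give
$$\langle s_1+t_1\rangle=\varrho+\frac\varrho\alpha\,\tau\big[RBR\,(C_{\mathcal P}-C-\epsilon_0)\big]+o(1).$$
Since $0\preceq RBR\preceq R$, the trace is at most $\sqrt{3\lambda}/\epsilon_0+\epsilon_0\tau R$ in modulus. This is small, because the limiting spectrum of $C$ avoids zero.

**Step 2: an exponential moment.** Let $\mathbf h=\sum_{\mu\in\mathcal A}\sum_lz_{\mu,l}\boldsymbol\eta^{\mu,l}$, and define
$$\mathcal R=\frac\alpha2\Big[L\Big(\frac{s_1}\varrho\Big)+\frac{t_1}\varrho\Big]+\frac g2\Big[L(\zeta)+\frac{t_2}{1-\varrho}\Big],$$
$$F=I(q)+\Delta+\frac12\log s+\frac{\|\boldsymbol\sigma-\mathbf h\|_2^2}{2s}+(1-\delta)\mathcal R.$$
We claim that with high probability, integrating over the allowed ball of $\mathbf z$,
$$\frac1N\log\int e^{NF}d\mathcal M\le\log2-\frac12\log2\pi+o_\delta(1).\tag{17}$$

There are polynomially many choices of $\mathcal A$. So it suffices to fix $\mathcal A$, condition on typical data in its classes, and bound the expectation of the integral restricted to $|\mathbf z^\mu|\le\delta$ for $\mu\notin\mathcal A$. Markov's inequality then gives (17).

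For fixed $\mathcal A$, the function $F$ does not involve the data of the other classes. Those data are independent over sites. At each site they contribute a sum of independent centred terms, each bounded by $\sqrt M\delta$. By Lindeberg's replacement, the expectation of the $i$-th factor of $\mathcal M$ is at most
$$\varphi_s(\sigma_i-h_i)+c\delta\le\varphi_s(\sigma_i-h_i)\exp\big[o_\delta(1)(1+h_i^4)\big].$$
Here $c$ does not depend on $\delta$, and $s$ ranges over a compact subset of $(0,\infty)$ that does not depend on $\delta$ either. Typicality bounds $\frac1N\sum_ih_i^4$ independently of $\delta$. The product of these factors therefore cancels the two terms of $F$ that contain $s$, and leaves $(2\pi)^{-N/2}e^{No_\delta(1)}$.

By Chernoff's bound, at most $2^Ne^{-N(I(q)+\Delta)}$ configurations share a given $\mathbf w$. There are at most $(N+1)^{k(M+1)}$ values of $\mathbf w$. So the sum over $\boldsymbol\sigma$ contributes at most $2^Ne^{o(N)}$.

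Under the prior, $Ks_1/\varrho$, $Kt_1/\varrho$, $K(M-1)\zeta$ and $K(M-1)t_2/(1-\varrho)$ are independent chi-square variables. Their degrees of freedom are $K-O(1)$, $O(1)$, $K(M-1)-O(1)$ and $O(1)$. Their densities and Stirling's formula give $\mathbb Ee^{(1-\delta)N\mathcal R}=e^{o(N)}$. This proves (17).

**Step 3: change of measure.** The relative entropy of the law of $(\boldsymbol\sigma,\mathbf z)$ with respect to $\mathcal M$, divided by $N$, is
$$-S(\mathcal P)+\tfrac12\log2\pi+\tfrac12\tau\log(C+\epsilon_0)+\tfrac12\tau(RC_{\mathcal P})+o(1).$$
By Lemma 1, $\tau(RC_{\mathcal P})\le1+\sqrt{3\lambda}/\epsilon_0$. The Gibbs variational principle and (17) now give
$$S(\mathcal P)\le S_0+\tfrac12-\langle F\rangle+\text{an arbitrarily small error}.$$
Since $S(\mathcal P)\ge0$ and $F\ge\frac12\log\epsilon_0+(1-\delta)\mathcal R$, the average $\langle\mathcal R\rangle$ is bounded independently of $\delta$. We may thus replace $1-\delta$ by $1$.

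Orthogonal decomposition and typicality give
$$\|\boldsymbol\sigma-\mathbf h\|_2^2\ge1-q+\sum_j\big(\sqrt{q_j}-\sqrt{t_j}\big)^2-o(1).$$
By Step 1, $\langle L(s_1/\varrho)+t_1/\varrho\rangle$ is arbitrarily close to $-\langle\log(s_1/\varrho)\rangle$. Finally $g/(1-\varrho)\ge1$. These three facts yield (15). $\square$

The next lemma shows that a small $\Delta$ selects one archetype. It uses a fourth-moment argument in the spirit of Friedgut, Kalai and Naor [19].

**Lemma 5.** *Along (2), with $N\to\infty$, let $\mathcal A$ be typical and let $q>0$ stay bounded away from $1$. If $\Delta=o(q^2)$ and $q_2=o(q)$, then $m_1^2/q\to1$ and $m_2^2/q\to0$, provided $\mathcal A$ contains the classes that realize $m_1,m_2$.*

*Proof.* Take $t=\operatorname{artanh}\sqrt q$ in the definition of $\Delta$. The second derivative of $\log\cosh\sqrt y$ is strictly negative on $[0,\infty)$. Comparison with the tangent at $y=t^2$ gives
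$$\Delta\ge c\,q^2\,\frac1N\sum_i\min\{(e_i^2-1)^2,1\}.$$
View $e$ as a linear form in the data at one site. By typicality, $\mathbb Ee^2\to1$ and $e^2\to1$ in probability under the true law.

Write $e=\sum_\mu e^\mu$, with one independent symmetric term for each class, of variance $\theta_\mu$. Each term has the form $\xi\big(c_0+\sum_lc_l(\chi^l-r)\big)$. By Hoeffding's lemma $e$ is uniformly sub-Gaussian, so $\mathrm{Var}(e^2)\to0$. On the other hand,
$$\mathrm{Var}(e^2)\ge2\sum_{\mu\ne\mu'}\theta_\mu\theta_{\mu'}.$$
Hence a single class $\mu$ has $\theta_\mu\to1$. Since $q_2=o(q)$, the vector $\mathbf e$ is within $o(1)$ of $\pm\bar{\boldsymbol\eta}^\mu/\sqrt\varrho$ in $\|\cdot\|_2$. Since $\varrho\sim r^2$, it is also within $o(1)$ of $\pm\boldsymbol\xi^\mu$. For classes in $\mathcal A$, the overlaps of $\boldsymbol\sigma$ equal those of $\sqrt q\,\mathbf e$. $\square$

## Appendix D. Two scalar problems

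**Lemma 6.** *Let $\gamma>1$ and $s\ge\zeta>0$.*

1. *$\Psi_\gamma(q,s,\zeta)\le f_\gamma(q)$, with equality when $s=\zeta$ is the root used in (5).*
2. *$\Psi_\gamma(q,s,\zeta)<q/(2+2s)$ for $q>0$.*
3. *If $\gamma\ge2$, then $f_\gamma<0$ on $(0,1]$.*
4. *If $\gamma<2$, then $f_\gamma(q)/q$ has a unique maximizer $q_*\in(0,1)$, and its maximum $\vartheta$ is positive.*

*Proof.* (1) Differentiation shows that $f_\gamma(q)=\max_s\Psi_\gamma(q,s,s)$. If $s\le1$, use $L(\zeta)\ge L(s)$. If $s>1$, use $\Psi_\gamma(q,s,\zeta)\le\Psi_\gamma(q,1,1)$.

(2) Since $I(q)>q/2$, it suffices to show that
$$1-q-\log s-\frac{1-q}s-L(\zeta)-\frac q{1+s}\le0.$$
The left side is affine in $q$. At $q=0$ it equals $-L(1/s)-L(\zeta)$. At $q=1$ it is negative if $s\ge1$, and at most $1-s-1/(1+s)\le0$ if $s\le1$.

(3) With $s$ as in (5), the envelope theorem gives
$$2f_\gamma'(q)=\frac1s-\frac{\operatorname{artanh}\sqrt q}{\sqrt q}.\tag{18}$$
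As $f_\gamma$ decreases with $\gamma$, we may take $\gamma=2$. Then $1/s$ is the positive root of $(1-q)y^2+y=2$. With $\sqrt q=\tanh t$, the inequality $f_2'<0$ becomes $(t/\sinh t)^2+t/\tanh t>2$. This Wilker-type inequality follows from
$$t^2+t\sinh t\cosh t-2\sinh^2t=\sum_{k\ge3}\Big(\frac k2-1\Big)\frac{(2t)^{2k}}{(2k)!}.$$
Since $f_2(0)=0$, the claim follows.

(4) Write (18) as $\sum_kd_kq^k$. Then $d_0=0$ and $d_1=\frac1{1+\gamma}-\frac13>0$. Also $f_\gamma'(1-)=-\infty$. So the maximum is positive and interior.

Put $\theta=4\gamma/(1+\gamma)^2<1$. Then $2(1-q)/s=1-\gamma+(1+\gamma)\sqrt{1-\theta q}$, which vanishes at $q=1$. Hence $d_k\to0$ and
$$d_k-d_{k-1}=\frac2{4k^2-1}\Big[1-\frac{1+\gamma}4(2k+1)\binom{2k}k\Big(\frac\theta4\Big)^k\Big].$$
The subtracted sequence tends to zero, and its consecutive ratios $\theta(2k+3)/(2k+2)$ decrease. So $d_k$ rises, falls, and then rises to zero, and it changes sign exactly once. By Descartes' rule, $(f_\gamma/q)'$ has at most one zero in $(0,1)$. $\square$

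**Lemma 7.** *Let $2/3<\kappa\le1$ and $x\ge0$. There are $\Phi_*$ and $\Lambda>0$ such that*
$$\Phi(a,b)\le\Phi_*+\Lambda(a+b-1)\qquad(a,b\ge0).\tag{19}$$
*The set of equality has at most two points. It carries a unique law with $\mathbb E(a+b)=1$, and under this law $a$ has distribution $p\delta_{a_*}+(1-p)\delta_0$.*

*Equation (3) has a unique solution. The load $x_1$ increases with $\gamma$, the load $x_2$ decreases, and $(x_1,x_2)\to(0,2/3)$ as $\gamma\downarrow2$.*

*Proof.* If $x=0$, the logarithm is absent and
$$\Phi\le\tfrac16+\tfrac13(a+b-1)-\big(\tfrac\kappa4-\tfrac16\big)(a+b-1)^2.$$
So (19) holds with equality only at $(1,0)$.

Let $x>0$, and rescale $(a,b)=\sqrt x\,(\hat a,\hat b)$. With $y=\hat a+\hat b$, the constraint becomes $\mathbb Ey=x^{-1/2}$. Finding supporting lines amounts to maximizing, for $\theta\in\mathbb R$,
$$\frac{\hat a^2}6+\frac12\log\hat b-\frac\kappa4y^2-\theta y.$$
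This function is coercive, and a maximizer is of one of two kinds.

- A *blank* maximizer has $\hat a=0$ and $\kappa y-1/y=-2\theta$.
- An *interior* maximizer has $\hat a\hat b=3/2$ and $\kappa y-1/\hat b=(\kappa-\frac23)\hat a+\frac{3\kappa}{2\hat a}=-2\theta$. The Hessian condition $(\kappa-\frac23)\hat a^2\ge\frac{3\kappa}2$ selects the larger root, and it implies $\hat a>\hat b$.

For each $\theta$ there is thus at most one candidate of each kind. The interior one has the larger $y$, because $\hat b<y$. Its value minus the blank value is therefore strictly decreasing in $\theta$. It wins as $\theta\to-\infty$, and it does not exist for $\theta>0$. Hence the two kinds tie at exactly one $\theta$, with sums $y_-<y_+$. The other values of $\theta$ have unique maximizers, whose sums cover $(0,y_-)$ and $(y_+,\infty)$.

This proves (19), and it gives the table of Sec. B with $x_1=y_+^{-2}$ and $x_2=y_-^{-2}$. At a point of equality with $a+b\le1$ we have $\Lambda=\partial_b\Phi\ge x/(2b)>0$.

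At the tie, let $(\hat a,\hat b)$ be the interior maximizer. Put $u=y_-/\hat b$ and $\psi=\hat a/\hat b>1$, so that $\hat b^2=3/(2\psi)$. Equality of slopes and of values gives
$$\kappa(y_+-y_-)=\frac1{\hat b}-\frac1{y_-},\qquad \frac{\hat a^2}6-\frac12\log u=\frac14\Big(\frac1{\hat b}+\frac1{y_-}\Big)(y_+-y_-).$$
The second equation reduces to $\psi=u^2-1-2u\log u$. The first gives $u>1$ and becomes (3). Then (4) follows.

Put $t=1-1/u$ and $d=u-1-2\log u$. The right side of (3) is positive only where $d>0$, and there it equals $t+t^2/d$. Its derivative has the sign of $d-t(u-2)=2(1-1/u-\log u)<0$. So it decreases from $\infty$ to $1$. Hence $u$ is unique, decreases with $\gamma$, and diverges as $\gamma\downarrow2$. Both $\psi$ and $\psi/u^2$ increase with $u$, which gives the remaining claims. $\square$

## Appendix E. Proofs of the theorems

If a conclusion failed, it would fail with non-vanishing probability along a sequence (2), for arbitrarily small $\lambda$ and arbitrarily large $N$. We may therefore fix for each $r$ one $\lambda$, one $N$ and one dataset, chosen so that all errors from Appendices A–C are $O(r^{10})$. We argue along this deterministic sequence.

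We apply Proposition 1 with $\mathbf X_0$ a multiple of $\tilde{\boldsymbol\eta}^\mu$ for a uniformly random $\mu$. Its hypothesis on empirical laws holds by Hoeffding's inequality. We then mix the resulting laws. Entropy is concave, so by Lemma 1 the average of their entropy bounds is a lower bound for $S(\mathcal P)$, provided their target correlations average to $C$.

### 1. Proof of Theorem 1

**Lower bound.** For each atom $(a,b)$ of the law in Lemma 7, take $\mathbf X_0=\sqrt a\,\tilde{\boldsymbol\eta}^\mu$ and
$$\Sigma=W'+bB+a(B-\tilde B),\qquad W'=W-\varrho(a+b-1)\frac{W^2}{\tau W^2}.$$
If $x=0$, use instead the single atom $b=\alpha/\varrho^2$, $a=1-b$. In both cases $\tau\Sigma=1-a\tau\tilde B$, and $a\tilde B+\Sigma$ averages exactly to $C$. Lemma 4 applies, since $b^2\tau B^2=b^2\varrho^2(1+1/\alpha)$ is bounded. By Proposition 1 and (8), the entropy of this component is at least
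$$\log2+\tfrac16a^2\varrho^2+\tfrac12\tau\log(W'+bB)-o(\varrho^2).$$

We have $W'^{-1}\succeq(1-c\varrho)W^{-1}$. The nonzero spectrum of $B^{1/2}W^{-1}B^{1/2}$ has mass $\alpha$ and lies above $c'\varrho/\alpha\to\infty$. Hence
$$\tau\log(W'+bB)-\tau\log W'\ge\tau\log C-\tau\log W+\alpha(\log b-o(1)).$$
Next expand $\tau\log W'-\tau\log W$ in $\varrho$. The first-order term averages to zero. Since $1/\tau W^2\to\kappa$, the remainder is $-\frac\kappa2\varrho^2(a+b-1)^2+o(\varrho^2)$. Averaging over the atoms gives
$$S(\mathcal P)\ge S_0+\varrho^2(\Phi_*-o(1)).\tag{20}$$

**Upper bound.** Fix $\gamma'\in(2,\gamma)$, so that $\Psi_g\le\Psi_{\gamma'}$ for small $r$. Near $(q,s_1,\zeta)=(0,0,1)$, formula (14) gives
$$\Psi_{\gamma'}=\frac{q^2}6-\frac14(q+s_1-\varrho+\zeta-1)^2-\frac{\gamma'}4(\zeta-1)^2+O\big((q+s_1+\varrho+|\zeta-1|)^3\big).\tag{21}$$
The maximum of the quadratic part over $\zeta$ is $q^2/6-\kappa'(q+s_1-\varrho)^2/4$, where $\kappa'=\gamma'/(1+\gamma')>2/3$. At $\varrho=0$ the quadratic part is thus strictly negative on the cone $q,s_1\ge0$, apart from its apex.

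Away from this point, $\Psi_{\gamma'}$ is bounded above by a negative constant for small $r$. On compact sets this follows from Lemma 6(1), Lemma 6(3) and (14). Outside them it follows from $s\ge s_1+\zeta/2$ and
$$\Psi_{\gamma'}\le\tfrac12-\tfrac12\log s-\tfrac{\gamma'}2L(\zeta).\tag{22}$$
Altogether,
$$\Psi_g\le c'\varrho^2-c\min\{1,\ q^2+s_1^2+(\zeta-1)^2\}.\tag{23}$$

Define
$$U=\frac1{\varrho^2}\Big[\mathcal G+\frac\alpha2\log\frac{s_1}\varrho\Big]-\Lambda\Big(\frac{s_1+t_1}\varrho-1\Big).$$
Since $\Lambda>0$ and $\alpha/\varrho^2$ is bounded,
$$U\le\frac{\mathcal G}{\varrho^2}+c''-\frac\Lambda2\,\frac{s_1+t_1}\varrho.\tag{24}$$
Take any sequence of values of the variables along which $U$ is bounded below. By (16), (23) and (24), the quantities $q,s_1,t_1,\zeta-1$ are $O(\varrho)$. Also $q_2=O(\varrho^2)$ and $t_1-q=o(\varrho)$. Pass to a subsequence with $(q,s_1)/\varrho\to(a,b)$. Using (21) and letting $\gamma'\uparrow\gamma$, we get
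$$\limsup\Big[U+\frac{\Psi_g-\mathcal G}{\varrho^2}\Big]\le\Phi(a,b)-\Lambda(a+b-1)\le\Phi_*.\tag{25}$$
In particular, $U\le\Phi_*+o(1)$ uniformly.

**Conclusion.** By (15) and (20), $\langle U\rangle\ge\Phi_*-o(1)$. Therefore $U\to\Phi_*$ in $L^1$. By (25), the following hold in probability:

- $(q,s_1)/\varrho$ approaches the set of equality in (19);
- $\Delta$ and $q_2$ are $o(\varrho^2)$;
- $t_1-q=o(\varrho)$.

By (23) and (24), $(s_1+t_1)/\varrho$ is uniformly integrable, and its mean tends to $1$. The uniqueness in Lemma 7 now shows that the law of $q/\varrho$ tends to $p\delta_{a_*}+(1-p)\delta_0$.

Where $q/\varrho\to0$, we have $m_2\le m_1\le\sqrt q=o(r)$. Where $q/\varrho\to a_*$, Lemma 5 gives $m_1^2/r^2\to a_*$ and $m_2=o(r)$. Finally, for $\mu\in\mathcal A$, typicality gives
$$\frac{|(\boldsymbol\eta^{\mu,l}-r\boldsymbol\xi^\mu)\cdot\boldsymbol\sigma|}N\le2\sqrt{q_2}+\|\bar{\boldsymbol\eta}^\mu-r\boldsymbol\xi^\mu\|_2\sqrt q+o(r^2)=o(r^2).$$
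Hence $n_1=rm_1+o(r^2)$. $\square$

### 2. Proof of Theorem 2

**Lower bound.** Put $p_1=\varrho/q_*$. With weight $p_1$, take $\mathbf X_0=\tilde{\boldsymbol\eta}^\mu/\sqrt{p_1}$ and $\Sigma_1=(W^{-1}+\omega)^{-1}$. Here $\omega>0$ is fixed by $\tau\Sigma_1=1-\tau\tilde B/p_1$, which tends to $1-q_*$. With weight $1-p_1$, take $\mathbf X_0=0$ and
$$\Sigma_0=\frac{C-\tilde B-p_1\Sigma_1}{1-p_1}=W+p_1(W-\Sigma_1)+O(p_1^2).$$
Then $\tau\Sigma_0=1$, and the target correlations average to $C$. Lemma 4 shows that $\Sigma_0$ and $W$ are stable. Stability of $\Sigma_1$ follows from that of $W$ by shifting $\omega$.

By Proposition 1 and (8), the average entropy is at least
$$\log2+\tfrac12\tau\log W+p_1\big[\Xi(q_*)-\tfrac12\tau L(W^{-1}\Sigma_1)\big]-o(\varrho).$$
By (13), (14) and Lemma 6(1), the bracket tends to $f_\gamma(q_*)$. Also $\tau\log C-\tau\log W\le\alpha\log(1+c\varrho/\alpha)=o(\varrho)$. Thus $S(\mathcal P)\ge S_0+\varrho(\vartheta-o(1))$. We combine this with (15) and discard the logarithmic term by Jensen's inequality:
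$$\langle\mathcal G\rangle\ge\varrho(\vartheta-o(1)).\tag{26}$$

**Upper bound.** Maximizing (16) over $t_1,t_2$ gives, for $q>0$,
$$\mathcal G\le\Psi_g-\frac{q_2}{2+2s}-\Delta=\frac{q_1}q\,\Psi_g+\frac{q_2}q\Big[\Psi_g-\frac q{2+2s}\Big]-\Delta.\tag{27}$$
For $q=0$, (14) gives $\mathcal G\le0$.

Take any sequence of values with $q>0$ and $\mathcal G\ge\vartheta q_1/2$. Then $\Psi_g\ge0$. By (22) with $\gamma'\in(1,\gamma)$, the pair $(s,\zeta)$ stays in a compact subset of $(0,\infty)^2$. Hence $cq\le\Psi_g\le\Xi(q)$, which keeps $q$ away from zero.

In any subsequential limit $s\ge\zeta$, so Lemma 6 applies to (27). The limit of $q_1$ is positive, since otherwise $\mathcal G<0$ in the limit. Moreover $\mathcal G\le\vartheta q_1$ in the limit, with equality only if $q=q_*$ and $q_2=\Delta=0$.

It follows that $\mathcal G\le(\vartheta+o(1))q_1$ uniformly. Outside any fixed neighbourhood of $\{q=q_*,\ q_2=\Delta=0\}$, we have $\mathcal G\le(\vartheta-c)q_1$ for some $c>0$.

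**Conclusion.** For every projector $\Pi$ of rank at most $K$,
$$\langle\|\Pi\boldsymbol\sigma\|_2^2\rangle=\tau(\Pi C_{\mathcal P})\le\varrho+4\alpha+o(\varrho)=\varrho(1+o(1)).$$
Projecting on the span of all the $\bar{\boldsymbol\eta}^\mu$ bounds $\langle q_1\rangle$ by this quantity. Projecting on the span of the archetypes bounds $\langle m_1^2\rangle$ in the same way.

Compare with (26), and let the neighbourhood shrink slowly. We obtain events $\mathcal E$ on which $q\to q_*$ and $q_2,\Delta\to0$ uniformly, and for which $\langle q_1\mathbf 1_{\mathcal E}\rangle\sim\varrho$. So $\mathcal E$ has probability $(1+o(1))\,r^2/q_*$.

On $\mathcal E$, Lemma 5 gives $m_1^2\to q_*$ and $m_2\to0$. These events exhaust the bound on $\langle m_1^2\rangle$, so $\langle m_1^2\mathbf 1_{\mathcal E^c}\rangle=o(r^2)$. Both claims now follow from Markov's inequality. $\square$
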